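# Sharp Thresholds for Bounded Regret in Gaussian Process Bandits with Deterministic Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

De Freitas, Smola and Zoghi (2012) showed that a Gaussian process (GP) observed without noise can be maximized with bounded cumulative regret, provided the kernel has four derivatives and the peak is regular. We determine how much roughness this conclusion tolerates. For a family of stationary priors on $[0,1]^d$ whose paths are not Hölder continuous, we prove an almost sure lower bound on the regret of every algorithm, and give an algorithm that matches it, including the constant in the exponent. Within this family, bounded regret is lost when the increments at distance $h$ reach the size

$$\exp\Big(-\tfrac{\sqrt3}{2}\,\big(d\ln\tfrac1h\big)^{1/4}\big(\ln\ln\tfrac1h\big)^{1/2}\Big).$$

On part of the range where bounded regret is possible, pruning by confidence bounds incurs nearly linear regret. If a stationary kernel is only assumed to be differentiable, the threshold is instead $4d/(d+2)$ derivatives.

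## 1. Introduction

Consider a continuous random function $f$ on $\mathcal D=[0,1]^d$, drawn from a known GP prior, and the task of locating

$$x_M=\operatorname*{argmax}_{x\in\mathcal D}f(x).$$

An algorithm chooses points $x_1,x_2,\dots$, using earlier observations and possibly independent randomness, and sees each $f(x_t)$ exactly. Its regret at step $t$ is $r(x_t)=\max f-f(x_t)$. We say that the prior *admits bounded regret* if, for every $\alpha>0$, some algorithm achieves $\sum_t r(x_t)<\infty$ with probability at least $1-\alpha$.

The Branch and Bound algorithm of de Freitas et al. (2012) alternates between refining a grid and discarding regions by means of confidence bounds. For kernels with four derivatives and a regular peak, they bound its regret by $\mathcal O(e^{-\tau t/(\ln t)^{d/4}})$ and conclude that the cumulative regret is finite. An exponential rate is far more than finiteness requires. This raises the question of where finiteness really ends.

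Each refinement of the grid costs the number of surviving cells times their typical regret. As the prior gets rougher, the first factor grows faster and the second decays more slowly. The difficulty is to find how many cells *any* algorithm must examine.

We answer this for priors whose increments at distance $e^{-s}$ have size about $e^{-\Lambda(s)}$, with $\Lambda$ growing like $s^a$ for some $a<1$. When $\Lambda(s)\sim s^a$, the regret can be kept bounded if $a>1/4$. If $a\le1/4$, every algorithm accumulates regret $t^{1-o(1)}$. Confidence bounds already fail for all $a<1/2$.

Earlier guarantees concern smoother functions. Munos (2011) and Kawaguchi et al. (2015) obtain exponential rates from local smoothness assumptions. Grünewälder et al. (2010) bound the expected simple regret for Hölder kernels, and Calvin et al. (2017) and Grill et al. (2018) treat Brownian motion. For the worst case over a ball in the Matérn-$\nu$ reproducing kernel Hilbert space, regret is bounded exactly when $\nu\ge d$ (Bull, 2011; Iwazaki, 2025; Liu, 2026). We know of no earlier determination of the corresponding roughness threshold for GP samples.

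The work closest to ours in technique concerns branching processes. For branching Brownian motion with decreasing variance, Fang and Zeitouni (2012) discovered a cube-root correction to the maximum, which Maillard and Zeitouni (2016) sharpened. Legrand and Maillard (2024) computed the value that beam search reaches in such models. Pemantle (2009) and Addario-Berry and Maillard (2020) proved query lower bounds on trees. We borrow the cube-root scale, beam search and a counting argument from these papers. Our setting differs in that a stationary field has no tree of independent branches, and an evaluation reveals only the sum of infinitely many scales. We must also follow the exact maximizer through all of those scales.

## 2. Gaussian process bandits

### 2.1. Gaussian processes with many scales

Let $q\ge0$ be a bounded radial function on $\mathbb R^d$ that is nonincreasing in the radius, vanishes outside the ball of radius $1/2$, and has $\int q^2=1$. The kernel $\rho=q*q$ is then nonnegative, radial and nonincreasing. It vanishes for $|x|\ge1$ and satisfies $1-\rho(x)\le C|x|$. We take $f\sim\mathrm{GP}(0,\kappa)$, where

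$$\kappa(x,y)=\int_0^\infty\sigma_s^2\,\rho\big(e^s(x-y)\big)\,ds,\qquad \sigma_s=e^{-\Lambda(s)}.\tag{1}$$

**Assumption.** The function $\Lambda$ is $C^2$ with $\Lambda(0)=0$. Its derivative $\lambda=\Lambda'$ is positive and nonincreasing. For some $a\in(0,1)$ and every $c>0$, $\lambda(cs)/\lambda(s)\to c^{a-1}$ as $s\to\infty$.

An example is $\Lambda(s)=(1+s)^a-1$. In general $\Lambda(s)\sim s\lambda(s)/a$, and the increments of $f$ at distance $e^{-s}$ have standard deviation $e^{-(1+o(1))\Lambda(s)}$. For $d=1$ and $q$ an indicator, (1) is the convex kernel with $h^2\kappa''(h)=e^{-2\Lambda(\ln(1/h))}$ on $(0,1)$.

We use the white noise representation familiar from log-correlated fields. With $W$ a white noise on $(0,\infty)\times\mathbb R^d$, put

$$X_s(x)=\int_0^s\!\!\int e^{ud/2}q\big(e^u(x-z)\big)\,W(du,dz),\qquad f_s=\int_0^s\sigma_u\,dX_u,\qquad f=f_\infty .$$

For fixed $x$, the process $X_s(x)$ is a standard Brownian motion. The *fine part* $T_s=f-f_s$ is independent of the *coarse part* $f_s$. The restrictions of $T_s$ to sets at distance at least $e^{-s}$ are independent.

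### 2.2. Surrogates for optimization

Let $\delta_k$ be the power of two in $(e^{-k}k^{-2}/2,\;e^{-k}k^{-2}]$. A *$k$-cell* is a closed dyadic subcube of $\mathcal D$ of side $\delta_k$.

For integer $k$, split a $k$-cell $Q$ into $k^{3d}$ equal subcubes. The *score* $\hat f_k(Q)$ is the average of $f$ over their centres. Averaging suppresses the fine scales, so the score serves as a surrogate for the unobserved coarse part.

### 2.3. The algorithm

The algorithm keeps the two stages of Branch and Bound, but prunes mainly by rank.

> **Algorithm 1 (Beam Branch and Bound).**
> Input: a level $k_0$ and widths $N_k$. Set $\mathcal R\leftarrow\mathcal D$. For $k=k_0,k_0+1,\dots$:
>
> - **Sample.** Compute the score of every $k$-cell contained in $\mathcal R$.
> - **Shrink.** Discard the cells that score more than $3k^2\sigma_k$ below the best. Of the rest, keep the $N_k$ highest, or all if there are fewer. Let $\mathcal R$ be their union.

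## 3. Analysis

The analysis rests on the size of the fine part at the maximizer. Define

$$v=\sqrt{2d},\qquad m_s=v\int_s^\infty\sigma_u\,du,\qquad U_s(x)=\frac{T_s(x)-m_s}{\sigma_s}.$$

In the range of $z$ that matters, a fixed cube of side $e^{-s}$ contains a point with $U_s\ge z$ with probability roughly $e^{-vz}$ (Lemma 7). Thus $U_s(x_M)$ measures how exceptional the neighbourhood of $x_M$ is. For $s>1$, put

$$\ell_s=(2v\lambda(s))^{-1/3},\qquad G_s=\ell_s\Big(\frac{1+2a}{4}\ln s\Big)^{2/3},\qquad H(s)=vG_s=\Big(\frac{d(1+2a)^2\ln^2s}{16\,\lambda(s)}\Big)^{1/3}.$$

All proofs are in the appendix.

**Proposition 1 (Excess at the maximizer).** *Almost surely $x_M$ is unique and, for every $\varepsilon>0$,*

$$\lim_{k\to\infty}\ \max_{k\le s\le(1+\varepsilon)k}\frac{U_s(x_M)}{G_s}=1 .$$

### 3.1. Finiteness of regret

**Theorem 2.** *Let $f$ have the prior (1), and set $\Gamma(t)=\Lambda(H^{-1}(\ln t))$.*

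1. *For every algorithm, almost surely,*
$$\min_{i\le t}r(x_i)\ge e^{-(1+o(1))\Gamma(t)}.$$
2. *For every $\alpha>0$ there are $k_0$ and widths with $\ln N_k\sim H(k)$ such that, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$r(x_t)\le e^{-(1-o(1))\Gamma(t)}.$$

At $s=H^{-1}(\ln t)$ we have

$$\Big(\frac{\Gamma(t)}{\ln t}\Big)^3=\frac{\Lambda(s)^3}{H(s)^3}\sim\frac{16a}{(1+2a)^2}\cdot\frac{\Lambda(s)^4}{ds\ln^2s}.$$

A finite positive limit forces $a=1/4$, in which case the first factor is $16/9$. Summing the regret over $t$ therefore gives the threshold.

**Corollary 3.** *Suppose that $\Lambda(s)/\big((ds)^{1/4}\sqrt{\ln s}\big)\to b\in[0,\infty]$.*

- *If $b>\sqrt3/2$, the prior admits bounded regret.*
- *If $b<\sqrt3/2$, every algorithm almost surely has cumulative regret at least $t^{1-\zeta-o(1)}$, where $\zeta=(2b/\sqrt3)^{4/3}<1$. Algorithm 1 attains this exponent with probability at least $1-\alpha$.*

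*In particular, if $\Lambda(s)\sim s^a$, the prior admits bounded regret if and only if $a>1/4$.*

Pruning by confidence bounds does not reach this threshold. Consider the following dyadic form of the algorithm of de Freitas et al. (2012). In round $j$, the region $\mathcal R$ is a union of closed dyadic cubes of side $2^{-j}$, and $f$ is evaluated at their new vertices. Write $\bar f$ and $\mathrm{sd}$ for the posterior mean and standard deviation. A cube is discarded if, throughout it,

$$\bar f+\sqrt\beta\,\mathrm{sd}<\sup_{\mathcal R}\big(\bar f-\sqrt\beta\,\mathrm{sd}\big).$$

We allow any $\beta\ge4\ln t+2\ln 2^{jd}$, where $t$ counts the evaluations so far. This includes their choice of $\beta$ for any lattice containing the current grid. We omit their enlargement of $\mathcal R$ to a ball.

**Proposition 4.** *If $a<1/2$, this procedure almost surely has cumulative regret $t^{1-o(1)}$.*

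### 3.2. Remarks on the main theorem

#### 3.2.1. On the statement of Theorem 2

**A. An explicit rate.** For $\Lambda(s)\sim s^a$,

$$\Gamma(t)\sim\left(\frac{16a(1-a)^2}{9d(1+2a)^2}\cdot\frac{(\ln t)^3}{(\ln\ln t)^2}\right)^{a/(1-a)}.$$

**B. Scope.** Nothing is assumed about the shape or position of the peak. The lower bound holds at every large time. It also covers a final recommendation, which can be counted as one more evaluation.

**C. The widths.** The $o(1)$ term in $\ln N_k=(1+o(1))H(k)$ is deterministic. We define it through quantiles under the prior and do not estimate it.

#### 3.2.2. Outline of the proof of Theorem 2

This outline is informal. A point $x$ is the maximizer when it beats its competitors at every distance $e^{-s}$. In effect, this conditions the Brownian path $T_s(x)$ to stay above the curve $m_s$, which is concave in the natural clock of that path.

Brownian motion above a concave curve was studied by Ferrari and Spohn (2005). In our units it hovers at height $\ell_s$ and decorrelates over $\ell_s^2$ scales. It reaches height $z\ell_s$ with probability about $\exp(-\frac43z^{3/2})$. The largest of $s/\ell_s^2$ such excursions has height $G_s$. The same mechanism produces the power $2/3$ of the logarithm in the roughness of droplets (Hammond, 2012).

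At the scale of that excursion, $x_M$ lies in a cube of rarity $e^{-H(s)}$. An algorithm needs about $e^{H(s)}$ evaluations to encounter any such cube. Conversely, if many more than $e^{H(s)}$ cells had a better coarse value than $x_M$, one of them would contain a better point.

To make the conditioning rigorous without a tree, we express the event that $x$ is the maximizer as a family of monotone constraints on one Brownian path. Slepian's inequality controls the constraints. We then raise or resample pieces of the path without moving the maximizer.

#### 3.2.3. Further remarks on the GP prior

Theorem 2 uses the regular spread of variance over scales. Without it the answer changes substantially. Say that a continuous stationary kernel *has $p$ derivatives* if its spectral measure has a finite $p$-th moment. For even integers $p$ this is the usual meaning.

**Theorem 5.** *If $p>4d/(d+2)$, every centred stationary GP prior whose kernel has $p$ derivatives admits bounded regret on $[0,1]^d$. If $0<p<4d/(d+2)$, there is an isotropic kernel with $p$ derivatives for which every algorithm has infinite cumulative regret with probability at least $1/2$.*

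Thus four, the number assumed by de Freitas et al. (2012), is the least number of derivatives that suffices in every dimension.

## 4. Discussion

Bounded regret depends on how the variance of the prior is distributed over scales, and smoothness alone does not decide it. With long gaps between active scales, nearly four derivatives can be too few. With a regular distribution, even Hölder continuity is unnecessary. For $1/4<a<1/2$, replacing confidence bounds by ranks improves the cumulative regret from nearly linear to bounded.

We have not decided the borderline cases $b=\sqrt3/2$ and $p=4d/(d+2)$. The results are asymptotic, and we make no claim that Algorithm 1 is efficient at practical budgets.

## Appendix: Proofs

### A.1. Notation and uniform estimates

Throughout, $k$ is large, $\Delta=\ln^3k$, $\gamma=(1+2a)/3$ and $\tau_s=\int_s^\infty\sigma_u^2\,du$. Without an argument, $\lambda$ and $\ell$ mean $\lambda(k)$ and $\ell_k$. Constants $c,C$ depend only on the prior and on fixed parameters such as $\varepsilon$.

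An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(k^{-n})$ for every $n$. This is always meant uniformly in the auxiliary set $S$ and point $x$ used below.

Regular variation gives $\lambda(s)\asymp\lambda$ on $[k/4,4k]$, and

$$\ell=k^{(1-a)/3+o(1)},\qquad k/\ell^2=k^{\gamma+o(1)},\qquad \tfrac43(G_k/\ell)^{3/2}=\gamma\ln k .$$

It also gives, for $u\le s$,

$$m_s\sim\frac{v\sigma_s}{\lambda(s)},\qquad\tau_s\sim\frac{\sigma_s^2}{2\lambda(s)},\qquad\sigma_u\le C\sigma_se^{(s-u)/4},\qquad\tau_u\le C\tau_se^{(s-u)/2}.\tag{2}$$

Differentiation and integration by parts yield

$$dU_s=(v+\lambda(s)U_s)\,ds-dX_s,\qquad U_k=\int_0^\infty(X_{k+u}-X_k-vu)\,\chi(du).\tag{3}$$

Here $\chi$ is the probability measure with $\chi[u,\infty)=\sigma_{k+u}/\sigma_k$. Its mean is asymptotic to $1/\lambda=2v\ell^3$. The field $(X_{k+u}-X_k)(e^{-k}x)$ has the law of $X_u(x)$, and we refer to this as *rescaling*. Finally,

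$$\mathbb E(X_s(x)-X_{s'}(y))^2\le C(|s-s'|+e^s|x-y|),\qquad\mathbb E(f_s(x)-f_s(y))^2\le C\sigma_s^2e^s|x-y|.\tag{4}$$

We bound the mean of a Gaussian supremum by Dudley's entropy integral and (4). By the Borell–TIS inequality, the supremum exceeds its mean by $z$ with probability at most $e^{-z^2/2V}$, where $V$ is the largest pointwise variance.

**Lemma 6.** *W.o.p., for all $x,y\in\mathcal D$ and $s,s'\le4k$:*

- *(a) $|f_k(x)-f_k(y)|\le\sigma_k$ if $\|x-y\|_\infty\le e^{-k}k^{-2}$;*
- *(b) $|T_s(x)|\le k^2\sigma_s$;*
- *(c) $|U_s(x)-U_{s'}(x)|\le1$ if $|s-s'|\le k^{-3}$.*

*Proof.* In (a), the variances are $O(\sigma_k^2k^{-2})$ and the supremum has mean $O(\sigma_kk^{-1/2})$.

For (b), consider $|f_j(x)-f_s(x)|/\sigma_j$ for $x\in\mathcal D$ and $s\in[j-1,j]$. The variances are bounded and the supremum has mean $O(\sqrt j)$. So w.o.p. the supremum is at most $(j+k)^{2/3}$ for all integers $j\ge1$. Summing over $j$ proves (b), and also shows that $f$ is continuous.

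For (c), use (3). The drift contributes $O(1/k)$ by (b). The increments of $X$ have variance at most $k^{-3}$, and their supremum has mean $O(1/k)$. ∎

### A.2. The maximum of the fine part

The next lemma adapts the barrier and tube estimates that are standard for branching Brownian motion.

**Lemma 7.**

- *(a) If $Q$ is a cube of side $e^{-k}$, then $\mathbb P(\sup_QU_k\ge z)\le Ck^2e^{-vz}$ for all $z$.*
- *(b) If $Q$ is a closed cube of side $\delta_k$ and $0\le z\le\ell\ln k$, then $\mathbb P(\max_QU_k\ge z)\ge e^{-vz-C\ell}$.*

*Proof.* Rescale in both parts.

(a) Cover the unit cube by $Ce^{dn}$ cubes of side $e^{-n}$. On one of them, with centre $x_0$, let $Y$ be the supremum of $X_u(x)$ over $x$ and $u\in[n-1,n]$. Tilting the law by $e^{vX_n(x_0)}$ adds a nonpositive mean to $X_u(x)-X_n(x_0)$. By (4), the supremum of this difference has bounded exponential moments. Hence $\mathbb Ee^{vY}\le Ce^{v^2n/2}=Ce^{dn}$.

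Markov's inequality and a sum over the cubes and over $n$ show that, except with probability $Ce^{-vz}$,

$$X_u(x)\le vu+z+\tfrac2v\ln(1+u)\quad\text{for all }u\text{ and }x.$$

On this event, (3) and Jensen's inequality give $U_k< z+\frac2v\ln k$.

(b) Put $z'=z+(4v+2)\ell$ and $\psi(u)=(v-2\ell^{-2})u+z'\min(u/\ell^2,1)$. Call $x$ *$n$-good* if $|X_u(x)-\psi(u)|\le\ell$ for all $u\le n$. By (3), a point that is good for every $n$ has

$$U_k\ge z'(1-\lambda\ell^2)-(4v+1+o(1))\ell\ge z.$$

Let $\Psi(u)=\frac12\int_0^u\psi'^2+\pi^2u/(8\ell^2)$. Since $2v-\pi^2/8>1$,

$$\Psi(u)\le(d-\ell^{-2})u+vz+C\ell .$$

Brownian motion started at $0$ stays in $[-\ell,\ell]$ for time $u$ with probability at least $e^{-\pi^2u/8\ell^2}$. From any starting point the probability is at most $4/\pi$ times this. On the tube, the stochastic integral in Girsanov's formula is $O(\ell)$, because $\psi'$ is bounded and constant apart from one jump. Consequently:

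- a point is $n$-good with probability at least $e^{-\Psi(n)-C\ell}$;
- from any position at time $u$, the tube is followed until time $n$ with probability at most $e^{\Psi(u)-\Psi(n)+C\ell}$.

Two points at distance $e^{-u}$ have independent increments after time $u$. So both are $n$-good with probability at most $e^{\Psi(u)-2\Psi(n)+C\ell}$.

Let $Z$ be the volume of the set of $n$-good points in the rescaled cube, which has volume $|Q|\ge ck^{-2d}$. Then

$$\mathbb EZ\ge|Q|e^{-\Psi(n)-C\ell},\qquad\mathbb EZ^2\le|Q|\,e^{-2\Psi(n)+vz+C\ell}\int_{|y|\le1}|y|^{-d+\ell^{-2}}dy .$$

The integral is $C\ell^2$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-vz-C\ell}$, uniformly in $n$. The sets of $n$-good points are compact and nested, which finishes the proof. ∎

**Lemma 8.** *On any nonempty compact $S\subseteq\mathcal D$, the function $f$ almost surely has a unique maximizer $x_S$. W.o.p.:*

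- *(a) $f(x_S)-f(y)\ge\sigma_se^{-\ln^2s}$ whenever $s\ge k/4$, $y\in S$ and $|y-x_S|\ge e^{-s}$;*
- *(b) $|T_s(y)|\le C\sigma_s\Delta/\lambda$ whenever $s\in[k/3,3k]$, $y\in\mathcal D$ and $|y-x_S|\le e^{-s}$;*
- *(c) $U_s(x_M)>-C_1\ell$ for all $s\in[k,2k]$, where $C_1$ is a constant.*

*Proof.* (a) Let $\xi=f_{j+1}-f_j$, let $\xi'$ be a copy of $\xi$ independent of $W$, and let $0<\theta<1$. Then $f+\theta\xi'$ has the law of $f+(\sqrt{1+\theta^2}-1)\xi$. Therefore

$$\mathbb E\max_S(f+\theta\xi')-\mathbb E\max_Sf\le C\theta^2\sigma_j\sqrt j .$$

Given $f$, the expected gain in the maximum is nonnegative. Suppose a maximizer $x$ and a point $y\in S$ satisfy $|x-y|\ge e^{-j}$ and $f(x)-f(y)\le\theta\sigma_j$. Then the expected gain is at least

$$\theta\,\mathbb E(\xi'(y)-\xi'(x)-\sigma_j)_+\ge c\theta\sigma_j.$$

So such a pair exists with probability at most $C\theta\sqrt j$. Letting $\theta\to0$ proves uniqueness. Taking $\theta=e^{-(\ln j)^2/2}$ and summing over integers $j\ge k/4$ proves (a).

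In (b) and (c) it suffices to treat a fixed $s$, by Lemma 6(c) and a union bound over a grid of mesh $k^{-3}$. Let $\hat x$ maximize $f_s$ on $S$. It is independent of all scales beyond $s$.

(b) Put $n=\Delta/\lambda$. By Lemma 6(b),

$$f(x_S)-f(\hat x)\le2k^2\sigma_s<\sigma_{s-n}e^{-\ln^2s}.$$

Part (a) gives $|x_S-\hat x|<e^{n-s}$. Cover the ball of radius $2e^{n-s}$ about $\hat x$ by $Ce^{dn}$ cubes of side $e^{-s}$. Lemma 7(a) and symmetry show that $|T_s|\le m_s+vn\sigma_s$ on this ball, except with probability $Ck^2e^{-dn}$.

(c) Take $S=\mathcal D$ and $s'=s+K\ell$, with $K$ a large constant. An $s$-cell containing $\hat x$ contains at least $ck^{-2d}e^{dK\ell}$ cubes of side $\delta_{s'}$ at mutual distance at least $e^{-s'}$. By Lemma 7(b), w.o.p. one of them has a point $y$ with $T_{s'}(y)\ge m_{s'}$.

Choose $y$ as a function of $f_s$ and $T_{s'}$. Then $f_{s'}(y)-f_s(y)$ is centred Gaussian with variance at most $K\ell\sigma_s^2$, so w.o.p. it exceeds $-\ell\sigma_s$. By Lemma 6(a),

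$$T_s(x_M)\ge f(y)-f_s(\hat x)\ge m_{s'}-(\ell+1)\sigma_s\ge m_s-C\ell\sigma_s .\qquad∎$$

### A.3. Proof of Proposition 1

We prove estimates for $x_S$ that are uniform over finite sets $S$. As $S$ becomes dense, $x_S\to x_M$ almost surely. By Fatou's lemma, upper bounds on the probabilities of open conditions on the path $U$ then pass to $x_M$.

Fix $x\in S$ and let $A_x=\{x_S=x\}$. In this section, $X_s$, $T_s$ and $U_s$ without an argument are evaluated at $x$. For $y\ne x$, set

$$s_y=\ln\frac1{|y-x|},\qquad F_y(s)=1-\rho(e^s(y-x)),\qquad g(y)=f(y)-\int_0^\infty\sigma_s(1-F_y(s))\,dX_s .$$

The field $g$ is uncorrelated with the path $(X_s)$, hence independent of it. The function $F_y$ is the distribution function of a probability measure $\mu_y$ on $[0,s_y\vee0]$, and $F_y(s)\le Ce^{s-s_y}$. By Fubini's theorem,

$$f(x)-f(y)=\int T_s\,\mu_y(ds)-g(y).\tag{5}$$

In particular, **raising the path $T$ with $g$ fixed preserves $A_x$.** From (2) we also get

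$$\int_{[0,u]}\sigma_s\,\mu_y(ds)\le C\sigma_{s_y}e^{-(s_y-u)/2}\qquad(0\le u\le s_y).\tag{6}$$

#### The lower bound

Fix a small $\varepsilon>0$ and let $z=(1-\varepsilon)G_k$. Let $\mathcal E$ be the event that $A_x$ holds and $-C_1\ell<U_s<z$ throughout $[k,(1+\varepsilon)k]$. Define

$$\phi(s)=\tfrac12v\lambda\,(w-|s|)_+^2,\qquad\text{with $w$ chosen so that }\phi(0)=z+C_1\ell .$$

Then $w=\ell^2k^{o(1)}$ and $\lambda w\to0$. Moreover,

$$\tfrac12\int\phi'^2=v\lambda\int\phi=\tfrac23(\phi(0)/\ell)^{3/2}.\tag{7}$$

For real $j\in J=[k+w,(1+\varepsilon)k-w]$, let $\phi_j=\phi(\cdot-j)$ and $\eta_j(s)=\phi_j'(s)-\lambda(s)\phi_j(s)$. Adding the drift $-\eta_j$ to $X$ adds $\phi_j$ to $U$. Let $\mathcal E_j$ be the image of $\mathcal E$ under this shift, with $g$ fixed. By (5), $\mathcal E_j\subseteq A_x$.

On $\mathcal E_j$ we have $U_j>z$, while $U_{j'}<z$ for all $j'\in J$ with $|j'-j|\ge w$. So each outcome lies in $\mathcal E_j$ for a set of $j$ of measure at most $w$.

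Let bars denote averages over $j\in J$. The Cameron–Martin formula and Jensen's inequality give

$$\frac{w}{|J|}\,\mathbb P(A_x)\ge\frac1{|J|}\int_J\mathbb P(\mathcal E_j)\,dj\ge\mathbb E\Big[1_{\mathcal E}\exp\Big(\int\bar\eta\,dX-\tfrac12\sup_j\int\eta_j^2\Big)\Big].$$

Here $\int\eta_j^2\sim\int\phi'^2$ uniformly in $j$. By (3),

$$\int\bar\eta\,dX=-v\int\lambda(s)\bar\phi\,ds+\int U\lambda(s)\bar\eta\,ds+\int U\,d\bar\eta .$$

The first term is at least $-v\lambda\int\phi$. The function $\bar\phi'$ is a difference of two translates of $\phi/|J|$, and $\bar\phi$ is unimodal with height $O(wz/k)$. Hence $\bar\eta$ has total variation $O(z/k)$. On $\mathcal E$, the last two terms are therefore $O(z^2/k+z^2\lambda^2w)=o(1)$.

Together with (7), this gives

$$\mathbb P(\mathcal E)\le k^{-\gamma+\gamma(1-\varepsilon)^{3/2}+o(1)}\,\mathbb P(A_x)\le k^{-\gamma\varepsilon}\,\mathbb P(A_x).$$

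Sum over $x$, pass to $x_M$, and use Lemma 8(c). We find that $U_s(x_M)$ reaches $(1-\varepsilon)G_k$ in $[k,(1+\varepsilon)k]$, except with probability $O(k^{-\gamma\varepsilon})$. Apply Borel–Cantelli along $k=(1+\varepsilon)^n$. Since $\varepsilon$ is arbitrary and $G$ varies regularly, the lower limit in Proposition 1 is at least $1$.

#### Two lemmas for the upper bound

**Lemma 9.** *W.o.p. the following hold at $x=x_S$:*

- *(a) $g(y)\le m_{s_y}+\ell\sigma_{s_y}$ for all $y\in S$ with $s_y\in[k/2,3k]$;*
- *(b) $|U_s-U_{s'}|\le\ell$ for all $s,s'\in[k/3,3k]$ with $|s-s'|\le\Delta$.*

*Proof.* Fix $x$. Slepian's inequality says that raising covariances, with variances fixed, raises the probability that all coordinates of a centred Gaussian vector lie below given levels. Suppose centred variables $V_i$, jointly Gaussian with $f$, are nonnegatively correlated with every $f(y')-f(x)$. Comparison with an independent copy of $(V_i)$ gives

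$$\mathbb P(\exists i:V_i>b_i\mid A_x)\le\mathbb P(\exists i:V_i>b_i).\tag{8}$$

We enforce this sign condition by a small correction. For $s\in[k/3,3k]$, (2) gives

$$\operatorname{Cov}(-T_s,\,f(y')-f(x))\ge\tau_{s\vee s_{y'}}\ge c\lambda^{-1}\sigma_s^2e^{-(s_{y'}-s)_+/2}.$$

Hence (8) applies to $V-CK\lambda T_s$ whenever

$$\operatorname{Cov}(V,f(y')-f(x))\ge-K\sigma_s^2e^{-(s_{y'}-s)_+/2}\quad\text{for all }y'.\tag{9}$$

(a) Take $V=g(y)$ and $s=s_y$. The covariance in (9) equals

$$\int_0^\infty\sigma_u^2\big[\rho(e^u(y-y'))-\rho(e^u(y-x))\,\rho(e^u(y'-x))\big]du .$$

The bracket is nonnegative for $u\ge s_y\wedge s_{y'}$. It is also a conditional covariance for the kernel $\rho$, so its absolute value is at most

$$2\sqrt{F_y(u)F_{y'}(u)}\le Ce^{u-(s_y+s_{y'})/2}.$$

By (2), condition (9) holds with $K=C$.

We next bound the corrected variables without conditioning. For $\lceil s_y\rceil=j$, the difference $g(y)-T_j(y)$ is $f_j(y)$ minus its projection on the path $(X_s)$. This residual field vanishes at $x$ and obeys the bound (4) for $f_j$. So w.o.p. it is at most $\Delta\sigma_j$ on the ball of radius $e^{1-j}$ about $x$. On that ball $T_j\le m_j+\Delta\sigma_j$ w.o.p., by Lemma 7(a). Also $\lambda|T_s|\le\sigma_s$ on $[k/3,3k]$ w.o.p., since $\lambda T_s/\sigma_s$ has variance $O(\lambda)$.

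Apply (8) and average over $x$ with weights $\mathbb P(A_x)$. At $x=x_S$, w.o.p.,

$$g(y)\le m_{s_y}+C\Delta\sigma_{s_y}+C\lambda T_{s_y}.$$

Lemma 8(b) bounds the last term by $C\Delta\sigma_{s_y}$, and $\Delta=o(\ell)$.

(b) Take $V=\pm(T_{s'}-T_s)$ with $s-\Delta\le s'\le s$. Then (9) holds with $K=C\Delta$. Without conditioning, all the variables $V-CK\lambda T_s$ are w.o.p. at most $\Delta\sigma_s$, by the Brownian maximal inequality. Now (8) and Lemma 8(b) give $|T_{s'}-T_s|\le C\Delta^2\sigma_s$ at $x_S$.

We also have $|m_{s'}-m_s|\le C\Delta\sigma_s$, $|U_s|\le C\Delta/\lambda$ and $|\sigma_s/\sigma_{s'}-1|\le C\Delta\lambda$. Therefore $|U_{s'}-U_s|\le C\Delta^2\le\ell$. ∎

**Lemma 10.** *Fix $\theta>0$. Let $\Pi$ be the even $C^1$ function with $\Pi(0)=0$ and $\Pi''=\theta1_{[-z,z]}$. On finitely many disjoint bounded intervals, let $B$ consist of independent Brownian bridges with end values at most $-\Pi$. Condition them to stay above a continuous floor that is at most $-\Pi$ and lies strictly below the end values. Then, uniformly in these data as $z\to\infty$,*

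$$\mathbb P\big(B(u)\ge z\text{ for some }|u|\le1\big)\le\exp\Big(-\big(\tfrac43\sqrt{2\theta}-o(1)\big)z^{3/2}\Big).$$

*Proof.* A Brownian bridge conditioned to stay above a floor is stochastically increasing in its end values and in the floor (Corwin and Hammond, 2014, Lemmas 2.6 and 2.7).

Take one long interval whose interior contains the closures of the given intervals and $[-z-1,z+1]$. On it, let $\tilde B$ be a bridge with end values $1-\Pi$, conditioned to stay above $-\Pi$. Conditioning on $\tilde B$ outside the given intervals shows that it dominates $B$.

By Cameron–Martin, $Y=\tilde B+\Pi\ge\tilde B$ is a bridge from $1$ to $1$, reweighted by $1_{\{Y>0\}}\exp(-\theta\int_{-z}^zY)$. Integrate out the two outer pieces using the reflection principle. On $[-z,z]$, the law of $Y$ is then proportional to the following measure. Choose $Y_0=y$ according to Lebesgue measure, run independent Brownian motions in both directions, and apply the weight

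$$1_{\{Y>0\}}\,e^{-\theta\int_{-z}^zY}\,h_{L_1}(Y_{-z})\,h_{L_2}(Y_z),\qquad h_L(y)=Le^{-y^2/2L}\sinh(y/L).$$

Here $L_1,L_2\ge1$ are the lengths of the outer pieces. We have $h_L(y)\le2y$ for $y\ge0$, and $h_L\ge e^{-2}$ on $[1,2]$. Paths that stay in $[1,2]$ show that the total mass is at least $e^{-Cz}$.

Let $w=\sqrt{2z/\theta}$. Given $Y_0=y$, each half of the path has expected weight at most

$$2\,\mathbb E_y\Big[(Y_z)_+\,e^{-\theta\int_0^wY}\Big]\le2(y+\sqrt z)\,e^{-\theta wy+\theta^2w^3/6},$$

because the exponential tilt lowers the mean of $Y_z$. So the paths with $y\ge z-z^{4/5}$ have mass at most $\exp(-\frac43\sqrt{2\theta}\,z^{3/2}+O(z^{13/10}))$.

Any other path that reaches $z$ in $[-1,1]$ moves by $z^{4/5}$ in unit time. By Cauchy–Schwarz, these paths have mass at most $Cz^3e^{-z^{8/5}/4}$, which is negligible. ∎

#### The upper bound

Let $k$ be an even integer. For a set $I$, write $\tilde T$ for the path equal to $m_s+4\ell\sigma_s$ on $I$ and to $T_s$ elsewhere.

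**Step 1: high parts of the path can be lowered.** Suppose that $A_x$ and the conclusions of Lemmas 6, 8 and 9 hold. Let $I$ be the interior of the union of those intervals $[j,j+1]\subseteq[k/2,2k]$, with $j$ an integer, on which $U>4\ell$ throughout. Lemmas 9(b) and 6(b) give

$$U\le5\ell\ \text{ on }(k/2,2k)\setminus I,\qquad U_{k/2},\,U_{2k}\le k^2 .\tag{10}$$

We claim that also

$$\int\tilde T\,d\mu_y>g(y)\quad\text{for all }y\in S\setminus\{x\}.\tag{11}$$

Suppose first that $I$ meets $[s_y-\Delta,s_y]$. On this interval $\tilde T\ge m_{s_y}+3\ell\sigma_{s_y}$, by Lemma 9(b). The interval has $\mu_y$-mass $1-O(e^{-\Delta})$. By (6) and Lemma 6(b), the remaining scales contribute at least $-Ck^2e^{-\Delta/2}\sigma_{s_y}$. So the integral exceeds $m_{s_y}+2\ell\sigma_{s_y}$, and Lemma 9(a) gives (11).

Suppose next that $I$ misses $[s_y-\Delta,s_y]$. If $s_y\le k/2$, replacing $T$ by $\tilde T$ does not change (5). Otherwise, by (6), it lowers (5) by at most

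$$Ck^2\sigma_{s_y}e^{-\max(\Delta,\,s_y-2k)/2}<\sigma_{s_y}e^{-\ln^2s_y}.$$

Lemma 8(a) now gives (11).

**Step 2: conditioning.** For each possible value of $I$, let $\mathcal B_I$ be the event that the construction in Step 1 returns $I$ and that (10) and (11) hold. These events are disjoint. By (5), they are contained in $A_x$.

The event $\mathcal B_I$ is the intersection of $\{U>4\ell\text{ on }I\}$ with an event determined by $g$ and the values of $T$ outside $I$. The path $T$ is a Brownian motion in the clock $\tau_s$. Hence, given those data and $\mathcal B_I$, its pieces on the components of $I$ are independent Brownian bridges conditioned on $U>4\ell$.

**Step 3: a change of coordinates.** For $s\in[k/2,2k]$, put

$$R=\frac{\sigma_s}{\sigma_k},\qquad u=\frac{\tau_s-\tau_k}{\ell^2\sigma_k^2},\qquad M(u)=\frac{m_k-m_s}{\ell\sigma_k}+v\ell u,\qquad B(u)=\frac{RU_s}{\ell}-M(u).$$

The process $B$ differs from $T_s/(\ell\sigma_k)$ by an affine function of $u$, so its bridges are standard. Differentiation gives $M(0)=M'(0)=0$ and

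$$M''=\frac{\lambda(s)}{2\lambda R^3},\qquad|u|\asymp\ell\,|R^2-1|,\qquad M\asymp\ell^2(R-1)^2 .$$

Fix $\theta<1/2$, let $z=(1+\varepsilon)G_k/\ell-12$, and take $\Pi$ as in Lemma 10. Since $z=O(\ln k)$, we have $M''\to1/2$ uniformly on $[-z,z]$. Hence $M\ge\Pi$ everywhere. Since $\Pi\le z|u|$, we also have $M-\Pi\ge c\ell^2\max(1,R)^2$ when $R\notin[1/2,2]$.

It follows that $U_s\le5\ell$ implies $B\le10-\Pi$. At $s=k/2$ and $s=2k$, the bound $U_s\le k^2$ implies the same, because there $R$ or $1/R$ exceeds every power of $k$. By (10), Lemma 10 therefore applies to $B-10$.

If $U_s>(1+\varepsilon)G_k$ for some $s\in[k,k+\ell^2]$, then $s\in I$, $|u|\le1$ and $B(u)-10\ge z$. For $\theta$ close enough to $1/2$, this has conditional probability at most $k^{-\gamma(1+\varepsilon)}$. Sum over $I$ and $x$, add the failure probabilities of the lemmas, and pass to $x_M$. This gives

$$\mathbb P\Big(\max_{k\le s\le k+\ell^2}U_s(x_M)>(1+\varepsilon)G_k\Big)\le2k^{-\gamma(1+\varepsilon)} .$$

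The interval $[K,2K]$ is covered by $K^{\gamma+o(1)}$ such windows. Borel–Cantelli along $K=2^n$ gives $\limsup U_s(x_M)/G_s\le1+\varepsilon$. This completes the proof of Proposition 1. ∎

### A.4. Proof of Theorem 2

The next lemma is a Euclidean form of the counting arguments of Pemantle (2009) and Addario-Berry and Maillard (2020).

**Lemma 11.** *Tile $\mathbb R^d$ by a grid of half-open cubes of side $h$. Suppose $f=f'+\xi$ and $\xi=\sum_P\xi^P$, where $f'$ and the $\xi^P$ are independent, and $\xi^P$ vanishes outside the block of $3^d$ tiles centred at the tile $P$. Mark each tile according to the restriction of $\xi$ to it, with marking probability at most $p_0$. Then, for any algorithm, the probability that one of its first $N$ points is within distance $h$ of a marked tile is at most $5^dNp_0$.*

*Proof.* The mark of $P$ depends only on the $3^d$ summands indexed by its block. Deleting these summands changes $f$ only inside the block of $5^d$ tiles centred at $P$. So it does not change whether the algorithm enters this larger block within $N$ steps. That event is therefore independent of the mark. The algorithm enters at most $5^dN$ such blocks, and summing over $P$ proves the claim. ∎

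**Part 1.** The lemma applies to $\xi=T_s$ with $h=e^{-s}$, by splitting the white noise among the tiles.

Take an integer $k$ and $s\in k^{-3}\mathbb Z\cap[k,(1+\varepsilon)k]$. Mark a tile if $U_s$ reaches $(1-\varepsilon)G_k$ on it. Let $N=\lfloor e^{(1-2\varepsilon)H(k)}\rfloor$. By Lemmas 7(a) and 11, the first $N$ points stay at distance at least $e^{-s}$ from all marked tiles, for all these $s$, except with probability $Ck^6e^{-\varepsilon H(k)}$. This bound is summable in $k$.

By Proposition 1 and Lemma 6(c), almost surely $x_M$ lies in a marked tile for one of these $s$, once $k$ is large. Lemma 8(a) then gives

$$\min_{i\le N}r(x_i)\ge\exp\big(-\Lambda((1+\varepsilon)k)-\ln^2(2k)\big).$$

Given $t$, take the least $k$ with $N\ge t$. Since $\Lambda$ and $H^{-1}$ vary regularly, the right side is at least $e^{-(1+O(\varepsilon))\Gamma(t)}$. Let $\varepsilon\to0$. ∎

**Part 2.** We first bound the rank of the optimal cell by coarse value, and then by score.

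Order the $k$-cells by $\max_Qf_k$. This order is independent of the scales beyond $k$. Let $n_k$ count the cells with $\max_Qf_k\ge f_k(x_M)-3\ell\sigma_k$.

Put $z=(1+\varepsilon)G_k$ and $N=\lceil e^{vz+K\ell}\rceil$, with $K$ a large constant. Among the first $N$ cells, at least $cNk^{-2d}$ are at mutual distance at least $e^{-k}$. By Lemma 7(b), w.o.p. one of them contains a point $y$ with $U_k(y)\ge z$.

If $n_k\ge N$, Lemma 6(a) and $f(y)\le f(x_M)$ force $U_k(x_M)\ge z-3\ell-1$. Proposition 1 excludes this for large $k$. Hence, almost surely,

$$\ln n_k\le(1+o(1))H(k).\tag{12}$$

Now let $\hat n_k$ count the $k$-cells in $\mathcal D$ that score at least as high as some $k$-cell containing $x_M$. Put $k'=k+\lceil6\ln k\rceil$. The sample points in a cell are at least $e^{-k'}$ apart. So the average of $T_{k'}$ over them has variance at most $\tau_kk^{-3}\le\sigma_k^2k^{-2}$. W.o.p. this average is at most $\sigma_k$ in absolute value for all $e^{O(k)}$ cells.

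For a fixed cell, $\max_Q|f_{k'}-f_k|$ exceeds $\ell\sigma_k$ with probability at most $e^{-c\ell^2/\ln k}$. Since $H(k)=O(\ell\ln k)$, w.o.p. this happens for none of the first $e^{2H(k)}$ cells. By (12), these eventually include every cell containing $x_M$.

Each cell containing $x_M$ therefore scores at least $f_{k'}(x_M)-(2\ell+2)\sigma_k$. So each cell counted by $\hat n_k$ has a point where $f_{k'}\ge f_{k'}(x_M)-(2\ell+3)\sigma_k$. It thus contains a $k'$-cell counted by $n_{k'}$. Hence $\hat n_k\le n_{k'}$ eventually, and (12) holds for $\hat n_k$.

Choose integers $k_1<k_2<\cdots$ such that

$$\mathbb P\big(\exists k\ge k_i:\ \ln\hat n_k>(1+1/i)H(k)\big)\le\alpha2^{-i-1}.$$

Take $k_1$ so large that Lemma 6 holds for all integers $k\ge k_1$ with probability at least $1-\alpha/2$. Set $k_0=k_1$, and $N_k=\lceil e^{(1+1/i)H(k)}\rceil$ for $k_i\le k<k_{i+1}$.

With probability at least $1-\alpha$, in every round $\hat n_k\le N_k$ and $f$ oscillates by at most $3k^2\sigma_k$ on each cell. On this event, no cell containing $x_M$ is discarded. Every point retained in round $k$ has regret at most $9k^2\sigma_k$.

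If evaluation $t$ occurs in round $k+1$, then

$$t\le C+C\sum_{j\le k}j^{3d}N_j=e^{(1+o(1))H(k)}.$$

Thus $r(x_t)\le9k^2e^{-\Lambda(k)}\le e^{-(1-o(1))\Gamma(t)}$. ∎

### A.5. Proof of Proposition 4

If $\mathcal R$ ever loses $x_M$, the regret is linear, by compactness and uniqueness of the maximizer. Assume that it does not.

In round $j$, put $k=(j+1)\ln2$. The centres of the cubes are at distance at least $e^{-k}$ from all evaluated points, so their posterior variances are at least $\tau_k$. There are at most $t$ cubes. Except with conditional probability $(t+1)e^{-0.4\beta}\le2^{1-0.8jd}$, two things hold:

- every centre has $f\le\bar f+0.9\sqrt\beta\,\mathrm{sd}$;
- the largest lower confidence bound is at most the value of $f$ where it is attained.

So almost surely, in all late rounds, a cube survives if its centre has regret at most $c\sigma_k\sqrt{k/\lambda}$.

Apply Lemmas 6(a) and 8(b) at the scale $s=k-1/\lambda$. In all late rounds, points with $\|y-x_M\|_\infty\le e^{-s}s^{-2}$ satisfy

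$$r(y)\le C\sigma_k\Delta/\lambda=o\big(\sigma_k\sqrt{k/\lambda}\big).$$

Fix a surviving cube $Q_0\ni x_M$ from a round after which these statements always hold. For large $j$, the scales $s$ used between that round and round $j$ are all at most $k-1/(2\lambda)$. Therefore all points of $Q_0$ within $e^{-k+1/(3\lambda)}$ of $x_M$ are still in $\mathcal R$. Completing round $j$ thus takes at least $ce^{d/(3\lambda)}$ evaluations in total.

For $a<1/2$ we have $\Lambda(k)=o(1/\lambda)$. So $\sigma_ke^{-\ln^2k}=t^{-o(1)}$ at any time $t$ in round $j+1$. All but $O(1)$ of the $t$ evaluated grid points are at distance at least $e^{-k}$ from $x_M$. Lemma 8(a) finishes the proof. ∎

### A.6. Proof of Theorem 5

**Sufficiency.** We may assume that the support of the spectral measure $\mu$ spans $\mathbb R^d$. Otherwise $f$ depends only on the projection onto that span. The argument below then applies on the projected polytope, in a dimension where the threshold is lower.

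We first derive quadratic growth from Alexandrov's theorem, as in work on generic optimization problems (cf. Drusvyatskiy and Lewis, 2011). For large $L$, the map

$$x\mapsto\int_{|\omega|\le L}\omega\,\sin(\omega\cdot(x-x_0))\,\mu(d\omega)$$

is smooth and has an invertible Jacobian at $x_0$. Its coordinates lie in the reproducing kernel Hilbert space. Cover $\mathcal D$ by finitely many balls on which such maps are bi-Lipschitz. Let $\Phi$ be the vector of functions forming an orthonormal basis for the span of all their coordinates. Then $f=f'+\langle Z,\Phi\rangle$, with $Z$ standard normal and independent of $f'$.

The function $V(z)=\max_{\mathcal D}(f'+\langle z,\Phi\rangle)$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every point. So almost surely there is $K_1<\infty$ with

$$f(x)+\langle u,\Phi(x)\rangle\le V(Z+u)\le V(Z)+\langle u,\nabla V(Z)\rangle+K_1|u|^2\quad\text{for all }x,u .$$

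Optimizing over $u$ gives $r(x)\ge|\Phi(x)-\nabla V(Z)|^2/(4K_1)$. Hence $\{r\le\varepsilon\}$ is covered by $O(1)$ balls of radius $O(\sqrt\varepsilon)$.

Choose $\nu\ne1$ with $2d/(d+2)<\nu<\min(p/2,2)$. Apply Kolmogorov's criterion to $f$ if $\nu<1$, and to $\nabla f$ otherwise. It gives a constant $K$ such that, with probability at least $1-\alpha$, $f$ is within $Kh^\nu$ of an affine function on every dyadic cube of side $h$.

The algorithm keeps at most one convex polytope in each dyadic cube. Each round proceeds as follows.

1. Split the polytopes along the next dyadic grid, of side $h$.
2. In each piece, evaluate $f$ at the vertices of an inscribed simplex of maximal volume, relative to the affine hull of the piece.
3. Retain the points where the affine interpolant is within $2\eta$ of the largest interpolated value over all pieces, where $\eta=(d+2)Kh^\nu$.

Maximality of the simplex bounds all barycentric coordinates on the piece by $1$ in absolute value. So the interpolation error is at most $\eta$. Maximizers are retained, and retained points have regret at most $4\eta$.

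At most $O(h^{-d(1-\nu/2)})$ pieces therefore survive. The next round has total regret $O(h^{\nu-d(1-\nu/2)})$. The exponent is positive, so the sum over dyadic $h$ is finite.

**Necessity.** Choose $\nu$ with $p/2<\nu<2d/(d+2)$. Take $q$ smooth, and let $\xi_j$ be independent convolutions of $q$ with white noise, so that each has kernel $\rho$. Put

$$f(x)=\sum_{j\ge1}h_j^\nu\,\xi_j(x/h_j),\qquad h_j=h_1^{\,j!}.$$

The kernel has $p$ derivatives, because $\sum_jh_j^{2\nu-p}<\infty$.

As $h_1\to0$, the maximum of $\xi_1(\cdot/h_1)/\sqrt{\ln(1/h_1)}$ tends in probability to $\sqrt{2d}$ on $\mathcal D$ and to $\sqrt{2d-2}$ on $\partial\mathcal D$. The other terms of $f$ are uniformly $o(h_1^\nu)$ in probability. Fix $h_1$ so small that all maximizers of $f$ are interior with probability at least $1/2$, and work on that event.

The following statements hold almost surely for all large $j$, by Borel–Cantelli. Write $h=h_j$ and fix a small $\varepsilon>0$.

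The terms after the $j$-th sum to $o(h^\nu)$ uniformly. The sum $F$ of the terms before the $j$-th has Hessian bounded by $h_{j-1}^{-3}=h^{-o(1)}$. Its maximizer stays away from $\partial\mathcal D$, since $F\to f$ uniformly. So $F$ is within $h^\nu$ of its maximum on a ball of radius $h^{\nu/2+\varepsilon}$ inside $\mathcal D$.

This ball is chosen independently of $\xi_j$. It contains $n\asymp h^{-d(1-\nu/2-\varepsilon)}$ points at mutual distance at least $h$. At one of them, $\xi_j(\cdot/h)\ge\sqrt{(2-\varepsilon)\ln n}$.

Mark a tile of side $h$ if $\xi_j(\cdot/h)$ reaches $\sqrt{(2-2\varepsilon)\ln n}$ on it. The marking probability is at most $n^{-1+\varepsilon+o(1)}$. By Lemma 11, the first $n^{1-2\varepsilon}$ points of the algorithm avoid all marked tiles. Each of them therefore has regret at least $h^\nu$. Their total regret is at least

$$h^{\nu-d(1-\nu/2)+O(\varepsilon)},$$

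which tends to infinity with $j$ when $\varepsilon$ is small. ∎
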